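# Exact Global Tracking of Spatial Moments of Arbitrary Order by Large Unclustered Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper shows that a large swarm can execute commands on its spatial moments exactly, at any order and far from its initial shape. We assume that the agents move in a ball and start without dense clusters, and that the initial and commanded moments keep a positive distance from the boundary of the convex set of realizable moments. We construct a smooth family of deformations that carries the initial swarm to a configuration with any commanded moments. Every inter-agent distance changes by at most a factor $L$, no agent moves faster than $L$ times the command, and the net displacement is within a factor $1+\varepsilon$ of the least possible. The factor $L$ does not depend on the number of agents. In fixed dimension, both $L$ and the inverse of the scale at which clusters are excluded are polynomial in the moment order, the density bound, the inverse distance to the boundary, and $1/\varepsilon$. The construction smooths the dual solution of a transport problem, and an estimate from complex analysis shows that it avoids singular configurations. With ideal continuous communication and a sufficiently large gain, a neighbor protocol reproduces the motion exactly on any connected graph. In contrast, from order three on, arbitrarily small closed commands can drive the least-norm velocity law arbitrarily close to a collision.

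**Index Terms**—Multi-agent systems, swarm robotics, moment control, collision avoidance, optimal transport, distributed estimation.

## I. Introduction

A swarm is easiest to direct through a few collective variables. An operator plans a path for them, and the agents find a motion that realizes it. This division of labor is reliable only if the operator knows in advance which paths can be executed, at what speed, and with what clearance between agents.

For the centroid and covariance, the answer is classical. Belta and Kumar [2] realize such commands by affine motions, which also control all inter-agent distances, whatever the number of agents. Freeman, Yang, and Lynch [3], [4] regulate these moments by distributed estimation and feedback, and affine fields still underlie recent safe designs [5]. Affine motions, however, cannot turn an ellipse into a general silhouette.

Higher moments describe such shapes, but their guarantees are local (Table I). Liu et al. [6] descend a weighted error of image moments and prove stability near full-rank configurations. Chen and Garcia de Marina [1] project velocities so that each order is corrected without disturbing the lower ones, and prove local exponential convergence. They leave open the behavior far from the target, the choice of gains and activation schedules, and inter-agent separation. Their distributed version preserves the lower orders only approximately. Optimal assignment gives short, collision-free paths [7], but it needs a list of $N$ goals.

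**Table I. Guarantees for moment-based swarm control**

| Approach | Orders | Guarantee | Inter-agent distances |
|---|---|---|---|
| Affine abstraction [2] | 1 and 2 | Exact tracking | Set by the affine map |
| Image moments [6] | Any | Local stability | Separate avoidance filter |
| Polynomial projection [1] | Any | Local exponential convergence | Positive, no uniform bound |
| This paper (large unclustered swarms) | Any | Exact tracking of all commands of a given depth | Two-sided bound, uniform in $N$ |

A global theory meets three obstacles. First, far from the target the swarm may approach a singular configuration, where some change of moments requires unbounded speed. The Gram matrix that detects this involves moments of about twice the controlled order, which the command does not prescribe. Second, a velocity chosen instant by instant need not return the agents to their places when the command returns, as is familiar for redundant manipulators [8]. Third, the shortest motion to given moments can tear the swarm, and then it does not depend continuously on the command.

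We overcome these obstacles by constructing a nonlinear counterpart of the affine family of [2]. Suppose that the agents start in a ball with density at most $A$ at one sufficiently fine scale. Suppose also that the moments through order $K$, both initial and commanded, have *depth* at least $\sigma$, meaning distance at least $\sigma$ from the unrealizable moment vectors. Theorem 5 gives a smooth map $T_h$ of the ball for each such command $h$. It carries the initial swarm to a configuration with moments exactly $h$, at a displacement within a factor $1+\varepsilon$ of the optimum. Its distortion and its derivative in $h$ are at most $(KA/(\sigma\varepsilon))^C$, where $C$ depends only on the dimension.

For these swarms, every gain choice or activation schedule whose moment path keeps depth $\sigma$ can therefore be executed with a uniform clearance factor. Polynomially many agents in $K$ suffice for random starts and commands with densities bounded away from zero. For shapes surrounded by empty space, exponentially many suffice and can be necessary.

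The construction draws on transport under moment constraints [9], and on entropic barycentric maps and their covariance formula [10], [11]. Singularities are excluded by a quantitative form of the argument with which Waldschmidt and Skoda, following Bombieri, bound the degrees of hypersurfaces through a finite set [12]–[14]. For a single moment vector, equal-weight realizations with quantitative size bounds are known from the theory of designs [15]. Our contribution is a smooth, nearly optimal selection of realizations for all commands at once, passing through the given swarm.

Section II states the problem and Section III solves it. Section IV gives the distributed realization, Section V examines swarm size and the least-norm law, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notation

The workspace is the closed unit ball $B\subset\mathbb R^d$, $d\ge2$. Densities on $B$ are taken relative to the uniform probability measure. As in [1], $\mathbb E_N[f]=N^{-1}\sum_if_i$ and $\|u\|_N^2=\mathbb E_N[|u|^2]$. A map acts on a configuration agent by agent. The letter $C$ denotes constants that depend only on $d$ and may change from line to line.

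### B. Moments and their depth

Fix $K\ge2$. Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis, for the uniform probability on $B$, of the zero-mean polynomials of degree at most $K$. The moment vector
$$m(p)=\mathbb E_N[\phi(p)]\in\mathbb R^D$$
is an invertible affine function of the raw moments of orders $1,\dots,K$. In the plane one may take Zernike moments.

The moment vectors of probability measures on $B$ form the convex body $\mathcal M=\operatorname{conv}\phi(B)$. The *depth* of $h$ is its distance from the complement of $\mathcal M$. The vectors of depth at least $\sigma>0$ form a compact convex set $\mathcal M_\sigma$.

Let $\nabla\phi$ be the $d\times D$ matrix of gradients, and define
$$\chi_k(y)=1-|y|^{2k},\qquad G_k(z)=\mathbb E_N\big[\chi_k(z)\,\nabla\phi(z)^\top\nabla\phi(z)\big].$$
Write $G_\infty$ for the same matrix without the weight. For configurations in $B$, we have $G_1\preceq G_k\preceq G_\infty$.

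### C. Spread configurations

**Definition 1.** A configuration is *$(A,r)$-spread* if every ball of radius $r$ contains at most $Ar^dN$ agents.

This forces $N\ge1/(Ar^d)$, but it places no restriction on the arrangement below the scale $r$.

**Assumption 1.** The initial configuration $a\in B^N$ is $(A,r)$-spread, and $h_0=m(a)$ belongs to $\mathcal M_\sigma$. Here $A\ge1$ and $0<\sigma\le1$.

Fix a tolerance $0<\varepsilon\le1$ and set
$$\kappa=\frac{KA}{\sigma\varepsilon}\ge2 .$$
We write $f\lesssim g$, or $f=O(g)$, when $|f|\le\kappa^Cg$. For symmetric matrices, $\lesssim$ refers to the semidefinite order.

Three elementary facts will be used. First, a polynomial $q$ of degree at most $K$ satisfies the Markov inequality [16]
$$\max_B|\nabla q|\le K^2\max_B|q|. \tag{1}$$
Its maximum and its $L^2$ norm therefore agree within a factor $K^C$, and the derivatives of $\phi$ of order $j\ge0$ are bounded on $B$ by $K^{C+2j}$.

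Second, if $z\in B^N$, $m(z)\in\mathcal M_{\sigma/2}$, and $q\ge0$ on $B$ has degree at most $K$, then
$$\max_Bq\lesssim\mathbb E_N[q(z)]. \tag{2}$$
Indeed, write $q=q_0+c\cdot\phi$. The function $h\mapsto q_0+c\cdot h$ is nonnegative on $\mathcal M$, so $\mathbb E_N[q(z)]\ge\sigma|c|/2$. The oscillation of $q$ is $O(|c|)$, which gives (2).

Third, by covering, a ball of radius $\ell\ge r$ contains at most $CA\ell^dN$ of the points $a_i$. Hence, for $f\ge0$,
$$\mathbb E_N\big[\text{average of }f\text{ on }B(a_i,\ell)\big]\le CA\int f . \tag{3}$$

### D. Control objective

The agents obey $\dot p_i=u_i$ with $p(0)=a$. Let $\mu_a$ be the empirical measure of $a$ and $W_2$ the quadratic Wasserstein distance. The least displacement that produces the moments $h$ is
$$\Delta(h)=\min\Big\{W_2(\mu_a,\rho):\ \rho\text{ a probability measure on }B,\ \int\phi\,d\rho=h\Big\}.$$
It is at most the root-mean-square length of an optimal assignment to any configuration in $B$ with moments $h$.

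**Problem 1 (Global moment lift).** Find a smooth map $(h,x)\mapsto T_h(x)$ from $\mathcal M_\sigma\times B$ to $B$ with $T_{h_0}=\mathrm{id}$, and a constant $L$ independent of $N$, such that for all $h,x,x'$:

- **(a)** $m(T_ha)=h$;
- **(b)** $\|\partial_hT_h(x)\|\le L$;
- **(c)** $L^{-1}|x-x'|\le|T_hx-T_hx'|\le L|x-x'|$;
- **(d)** $\|T_ha-a\|_N\le(1+\varepsilon)\Delta(h)$.

Given such a lift and a locally absolutely continuous command $h(t)\in\mathcal M_\sigma$ with $h(0)=h_0$, apply
$$u_i=\partial_hT_{h(t)}(a_i)\,\dot h(t). \tag{4}$$
Then $p(t)=T_{h(t)}a$ and $m(p(t))=h(t)$ for all $t\ge0$, with no preview of the command. Any moment that the command holds constant is preserved exactly. The lower bound in (c) maintains clearance, and the upper bound limits the stretching of communication links.

## III. Moment Control by Smoothed Transport

We first give a criterion for regularity. We then construct an approximate lift that meets this criterion, and finally correct it to an exact one.

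### A. A criterion for regularity

Regularity asks for a lower bound on the swarm average of $Q^2$, where $Q$ has degree $K-1$. Inequality (2) does not apply, because the degree of $Q^2$ is in general too high. The next lemma replaces $Q^2$ by a nonnegative polynomial of admissible degree that is small almost wherever $Q$ is very small.

We use Hörmander's theorem [17, Thm. 4.4.2]: if $\psi$ is plurisubharmonic on $\mathbb C^d$ and $v$ is a $\bar\partial$-closed $(0,1)$-form with $\int|v|^2e^{-\psi}<\infty$, then $\bar\partial u=v$ has a solution with
$$\int|u|^2e^{-\psi}(1+|\zeta|^2)^{-2}\le\int|v|^2e^{-\psi}. \tag{5}$$

**Lemma 1 (Lowering the degree).** Let $n=4d+2$ and $0<\tau\le K^{-C}$, with $C$ large enough. Let $Q$ be a real polynomial of degree at most $K$ with $\max_B|Q|=1$. There are a polynomial $R\ge0$ of degree at most $K-2$ with $\max_BR=1$, and a set $Y\subset B$, such that:

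1. the $\tau^{n+1}$-neighborhood of $Y$ has volume $O(\tau)$;
2. $R(y)\lesssim\tau$ whenever $y\in B\setminus Y$ and $|Q(y)|\le\tau^n$.

The implied exponents do not depend on $\tau$.

*Proof.* By (1) and Taylor's formula,
$$|\partial^\alpha Q|\le e^dK^{2|\alpha|}\quad\text{on the complex }K^{-2}\text{-neighborhood of }B. \tag{6}$$
Call $y\in B$ *flat* if $|\partial^\alpha Q(y)|\le\tau^{n-|\alpha|}$ for all $|\alpha|<n$. Let $Y$ be the set of nonflat points of $B$ at which $|Q|\le\tau^n$.

At $y\in Y$, let $j\ge1$ be the first order at which flatness fails. Some derivative $f$ of $Q$ of order $j-1$ and some coordinate $\ell$ satisfy $|f(y)|\le\tau^{n-j+1}$ and $|\partial_\ell f(y)|>\tau^{n-j}$. By (6), within distance $\tau^{n+1}$ of $y$ we have
$$|f|\le2\tau^{n-j+1},\qquad|\partial_\ell f|\ge\tfrac12\tau^{n-j}.$$
On a line parallel to axis $\ell$, the polynomial $f$ has at most $K$ monotone pieces. These two inequalities therefore hold on a subset of the line of length at most $8K\tau$. Integrating over the lines that meet $2B$, and summing over the at most $C$ pairs $(f,\ell)$, proves 1).

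It remains to make $R$ small at flat points. If $K<n$, there are none, since Taylor's formula at a flat point would give $\max_B|Q|\le C\tau$. In that case take $R=1$.

Suppose $K\ge n$, so that $K\ge10$. Choose $y_0\in B$ with $|Q(y_0)|=1$. By (6), $|Q|\ge1/2$ on a complex ball of radius $1/(CK^2)$ about $y_0$. Let $\xi$ be a smooth cutoff supported in this ball, equal to one on the concentric ball of half the radius, with $|\nabla\xi|\le CK^2$. Apply (5) with
$$v=\bar\partial\xi,\qquad\psi(\zeta)=\tfrac12\log|Q(\zeta)|+2d\log|\zeta-y_0|.$$
The right side of (5) is at most $K^C$. The solution $u$ is holomorphic near $y_0$, where $|\zeta-y_0|^{-2d}$ is not integrable, so $u(y_0)=0$. Thus $q=\xi-u$ is entire, $q(y_0)=1$, and
$$\int_{\mathbb C^d}|q|^2|Q|^{-1/2}(1+|\zeta|^2)^{-d-2}\le K^C. \tag{7}$$

In particular, $|q|^2(1+|\zeta|^2)^{-K/4-d-2}$ is integrable. Monomials are orthogonal for radial weights, so $q$ is a polynomial with
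$$2\deg q<K/2+4\le K-1 .$$

If $y$ is flat, Taylor's formula and (6) give $|Q|\lesssim\tau^n$ on the complex ball of radius $\tau$ about $y$. The mean value inequality on this ball and (7) yield
$$|q(y)|^2\lesssim\tau^{-2d}\,\tau^{n/2}=\tau .$$
Set $R(y)=|q(y)|^2/\max_B|q|^2$ for real $y$. Its degree is at most $K-2$ and its denominator is at least one, which proves 2). ∎

For $\lambda\in\mathbb R^d\!\!\!\phantom{|}^{\phantom{D}}\!\!$ replaced throughout by a multiplier $\lambda\in\mathbb R^D$, define the polynomial map $S_\lambda(y)=y+\nabla\phi(y)\lambda$. The criterion says that a configuration with deep moments is regular if such a map nearly carries it back to the spread configuration $a$.

**Proposition 2 (Regularity).** There is $s=\kappa^{-C}$ with the following property. Let Assumption 1 hold with $r\le s$. If $z\in B^N$, $m(z)\in\mathcal M_{\sigma/2}$, $|\lambda|\le6/\sigma$, and
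$$\mathbb E_N\big[\chi_1(z)\,|a-S_\lambda(z)|\big]\le s^2, \tag{8}$$
then $G_1(z)\succeq s^2I$. In particular, $G_1(a)\succeq s^2I$.

*Proof.* Let $|c|=1$. Since $c\cdot\phi$ has mean zero and $L^2$ norm one, one of its partial derivatives has maximum modulus at least $1/(2\sqrt d)$ on $B$. Let $Q$ be this derivative divided by its maximum modulus. Apply Lemma 1 with $\tau=s^{1/(n+1)}$.

By (1), $R\ge1/2$ at some point of $B$ whose distance from $\partial B$ is at least $1/(2K^2)$. Hence $\max_B\chi_1R\gtrsim1$. The degree of $\chi_1R$ is at most $K$, so (2) gives
$$\mathbb E_N[\chi_1(z)R(z)]\gtrsim1 .$$
Split this average into four successive groups of agents.

- Those with $|a_i-S_\lambda(z_i)|>s$ contribute at most $s$, by (8).
- The remaining agents with $z_i\in Y$ contribute $O(\tau)$. Indeed, by 1), $Y$ is covered by $O(\tau s^{-d})$ balls of radius $2s$ centered in $Y$. The map $S_\lambda$ has Lipschitz constant $O(1)$ on $B$, so the agents of this group in one ball have their points $a_i$ in a ball of radius $O(s)$. There are $O(s^dN)$ of them.
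- The remaining agents with $|Q(z_i)|\le\tau^n$ contribute $O(\tau)$, by 2).
- All others contribute at most $\tau^{-2n}\mathbb E_N[\chi_1(z)Q(z)^2]$.

None of the implied exponents depends on $s$. For $s=\kappa^{-C}$ with $C$ large, it follows that $c^\top G_1(z)c\gtrsim\tau^{2n}$, and hence that $c^\top G_1(z)c\ge\tau^{2n+2}=s^2$. The last assertion is the case $z=a$, $\lambda=0$. ∎

We fix this $s$, so that $1/s\lesssim1$.

### B. The smoothed transport map

In the Lagrangian relaxation of the problem defining $\Delta(h)$, an agent starting at $x$ minimizes
$$U_{\lambda,x}(y)=\tfrac12|y-x|^2+\lambda\cdot\phi(y),\qquad y\in B,$$
with a multiplier $\lambda$ common to the swarm. The minimizer can jump, so we replace it by an average. For $0<\eta<1$, define
$$f(\lambda,x)=-\eta\log\Big(\frac1{|B|}\int_Be^{-U_{\lambda,x}(y)/\eta}\,dy\Big),\qquad\pi_{\lambda,x}=e^{(f-U_{\lambda,x})/\eta}.$$
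Let $\langle\cdot\rangle$ denote expectation under the density $\pi_{\lambda,x}$, and set
$$b(\lambda,x)=\langle y\rangle\in B,\qquad F(\lambda)=\mathbb E_N[f(\lambda,a)].$$
Differentiation under the integral gives
$$\partial_xb=\frac{\operatorname{Cov}(y)}\eta,\qquad\nabla F=\mathbb E_N\langle\phi\rangle,\qquad\nabla^2F=-\frac{\mathbb E_N[\operatorname{Cov}(\phi)]}\eta\prec0. \tag{9}$$
The multiplier for the command $h$ is defined by
$$\nabla F(\lambda)-\nabla F(0)=h-h_0. \tag{10}$$

**Lemma 3 (Approximate lift).** Let Assumption 1 hold with $r\le\eta\le\kappa^{-C}$, with $C$ large enough. For $h\in\mathcal M_\sigma$, equation (10) has a unique solution $\lambda(h)$. It is smooth in $h$, and $|\lambda(h)|\le6/\sigma$. The configuration $\bar z_i=b(\lambda(h),a_i)$ satisfies:

1. $|m(\bar z)-h|\lesssim\eta^{1/2}$;
2. $\|\bar z-a\|_N\le\Delta(h)+O(\eta^{1/4})$;
3. $G_1(\bar z)\succeq s^2I$;
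4. $-\nabla^2F(\lambda(h))\gtrsim\eta I$, and $\eta^{2d}I\lesssim\partial_xb(\lambda(h),x)\preceq\eta^{-1}I$ for $x\in B$.

The implied exponents do not depend on $\eta$.

*Proof.* Let $x\in B$, and write $U=U_{\lambda,x}$. On $B$ it has a Lipschitz constant $M$ with $2\le M\lesssim1+|\lambda|$. If $y_*$ minimizes $U$, then $U\le\min U+2\eta$ on the ball $(1-\eta/M)y_*+(\eta/M)B$. Together with the nonnegativity of relative entropy, this gives
$$\langle U\rangle\le f\le\min U+2\eta+d\eta\log(M/\eta)\le\min U+O\big(\eta^{1/2}(1+|\lambda|)\big). \tag{11}$$
It also gives $\pi_{\lambda,x}\le e^2(M/\eta)^d$.

*The multiplier.* The field $(y-x)\pi_{0,x}(y)$ has nonnegative flux through $\partial B$. The divergence theorem therefore gives $\langle|y-x|^2\rangle\le d\eta$ when $\lambda=0$. Hence
$$\tilde h:=h+\nabla F(0)-h_0=h+O(\eta^{1/2}).$$
Since $h$ has depth at least $\sigma$, we have $\min U\le2+\lambda\cdot h-\sigma|\lambda|$. By (11), for small $\eta$,
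$$F(\lambda)-\lambda\cdot\tilde h\le3-\sigma|\lambda|/2 .$$
The left side is strictly concave and is nonnegative at $\lambda=0$. It thus has a unique critical point, of norm at most $6/\sigma$. This is the solution of (10), and it is smooth by the implicit function theorem. From now on $\lambda=\lambda(h)$.

*Proof of 1).* Let $V(x)=\langle|y-b(\lambda,x)|^2\rangle$ for $x\in\mathbb R^d$. This variance can be of order one where the swarm tears, but its integral is small. Indeed, $V=\eta\operatorname{div}_xb$ by (9), and $|b|\le1$, so
$$\int_{2B}V\le C\eta .$$
If $|x-x'|\le\eta$, the ratio $\pi_{\lambda,x}/\pi_{\lambda,x'}$ is at most $e^2$. A variance is a minimum over centers, so $V(x)\le e^2V(x')$. Inequality (3) with $\ell=\eta$ now gives
$$\mathbb E_N[V(a)]\lesssim\eta. \tag{12}$$
Since $\mathbb E_N\langle\phi\rangle=\tilde h$ and $\phi$ has Lipschitz constant $O(1)$, statement 1) follows.

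*Proof of 2).* Evaluating $U$ along an optimal coupling for $\Delta(h)$, and using Jensen's inequality, gives
$$\mathbb E_N[\min U]\le\tfrac12\Delta(h)^2+\lambda\cdot h,\qquad\mathbb E_N\langle U\rangle\ge\tfrac12\|\bar z-a\|_N^2+\lambda\cdot\tilde h .$$
By (11), $\|\bar z-a\|_N^2\le\Delta(h)^2+O(\eta^{1/2})$.

*Proof of 3).* We have $\nabla U=S_\lambda(y)-x$, and $\chi_1$ vanishes on $\partial B$. Integration by parts gives
$$\big\langle\chi_1(y)\,(S_\lambda(y)-x)\big\rangle=\eta\langle\nabla\chi_1\rangle=O(\eta).$$
The function averaged on the left has Lipschitz constant $O(1)$. By (12),
$$\mathbb E_N\big[\chi_1(\bar z)\,|S_\lambda(\bar z)-a|\big]\lesssim\eta^{1/2}.$$
For small $\eta$, this implies (8), and 1) implies $m(\bar z)\in\mathcal M_{\sigma/2}$. Proposition 2 applies.

*Proof of 4).* Let $P=c\cdot\phi$ with $|c|=1$. Another integration by parts gives
$$\langle\chi_1|\nabla P|^2\rangle=-\Big\langle\big(P-\langle P\rangle\big)\Big(\operatorname{div}(\chi_1\nabla P)-\frac{\chi_1\nabla P\cdot\nabla U}\eta\Big)\Big\rangle\lesssim\frac{\operatorname{Var}(P)^{1/2}}\eta .$$
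By 3) and (12), the swarm average of the left side is at least $s^2/2$. Therefore $\mathbb E_N[\operatorname{Var}(P)]\gtrsim\eta^2$, and (9) gives the first bound.

Finally, $\pi_{\lambda,x}\lesssim\eta^{-d}$, so a slab of width $\ell$ has probability $O(\ell\eta^{-d})$. The variance of $y$ in any direction is thus $\gtrsim\eta^{2d}$, and it is at most one. The remaining bounds follow from (9). ∎

### C. Exact correction and the global lift

We remove the remaining moment error with a polynomial field that vanishes on $\partial B$. For $r\le1/k$, convexity of $|y|^{2k}$ and (3) with $\ell=1/k$ give $\mathbb E_N[|a|^{2k}]\lesssim1/k$. Since $G_k(a)\succeq s^2I$, we can fix an integer $k\lesssim1$ such that
$$G_\infty(a)\preceq(1+\varepsilon/2)\,G_k(a). \tag{13}$$
Define
$$\Theta_\nu(y)=y+\chi_k(y)\nabla\phi(y)\nu,\qquad\nu\in\mathbb R^D .$$

**Lemma 4 (Correction).** There is $\varrho=\kappa^{-C}$ such that, for $|\nu|\le\varrho$, the map $\Theta_\nu$ sends $B$ into $B$ and $\Theta_\nu-\mathrm{id}$ is $\tfrac12$-Lipschitz on $B$. Suppose that $z\in B^N$, $G_k(z)\succeq\frac12s^2I$, and $|e|\le s^2\varrho/8$. Then
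$$m(\Theta_\nu z)=m(z)+e$$
has a unique solution with $|\nu|\le\varrho$. It satisfies $|\nu|\le\varrho/2$ and $\nu=G_k(z)^{-1}e+O(|e|^2)$. The Jacobian in $\nu$ has an inverse of norm at most $4/s^2$.

*Proof.* The first assertions follow from $\chi_k(y)\le2k(1-|y|)$ and the derivative bounds on $\phi$. The Jacobian is $G_k(z)+O(|\nu|)$. Choose $\varrho$ so that this error has norm at most $s^2/4$. Then
$$\nu\mapsto\nu-G_k(z)^{-1}\big(m(\Theta_\nu z)-m(z)-e\big)$$
is a $\tfrac12$-contraction of the ball $|\nu|\le\varrho$ into itself. Its fixed point satisfies $|\nu|\le4|e|/s^2$, and Taylor's formula gives the expansion. ∎

To obtain the identity at $h_0$, we switch the transport map on gradually. Let $t_0=\kappa^{-C}$, with $C$ large compared with all previous exponents, and set $\eta=t_0^8$. Let $\beta(h)\in[0,1]$ be a fixed smooth function of $(h-h_0)/t_0$, equal to zero for $|h-h_0|\le t_0/2$ and to one for $|h-h_0|\ge t_0$. Define
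$$Z_h(x)=(1-\beta(h))\,x+\beta(h)\,b(\lambda(h),x),\qquad T_h=\Theta_{\nu(h)}\circ Z_h, \tag{14}$$
where $\nu(h)$ is given by Lemma 4 for $z=Z_ha$ and $e=h-m(z)$.

**Theorem 5 (Global moment lift).** There is $C=C(d)$ such that, if Assumption 1 holds with $r\le\kappa^{-C}$, then (14) is well defined and solves Problem 1 with
$$L=\Big(\frac{KA}{\sigma\varepsilon}\Big)^{C}.$$
Moreover, the derivatives of $T$ of order $j$ in $(h,x)$ are bounded by $\kappa^{C_j}$, where $C_j$ depends only on $d$ and $j$.

*Proof.* Write $t=|h-h_0|$ and $\Delta=\Delta(h)$. Since $\phi$ has Lipschitz constant $O(1)$, we have $\Delta\gtrsim t$. By Lemma 3,
$$m(\bar z)=h+O(t_0^2),\qquad\|\bar z-a\|_N\le\Delta+O(t_0^2). \tag{15}$$
In the two cases below, no implied exponent depends on $t_0$.

*Case $t\ge t_0$.* Here $z=\bar z$, $G_k(z)\succeq s^2I$, and $e=O(t_0^2)$. Lemma 4 applies, and
$$\|T_ha-a\|_N\le\Delta+O(t_0^2)\le(1+\varepsilon)\Delta .$$

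*Case $t\le t_0$.* If $t=0$, then $\beta=0$ and $\nu=0$, so $T_{h_0}=\mathrm{id}$. Let $t>0$. Lemma 4, applied to $a$ itself with error $h-h_0$, shows that $\Delta\lesssim t$. If $\beta\ne0$, then $t\ge t_0/2$, so the errors in (15) are $O(t^2)$. Whether or not $\beta$ vanishes, Taylor's formula gives
$$\|z-a\|_N\le\beta\Delta+O(t^2),\qquad e=(1-\beta)(h-h_0)+O(t^2),\qquad G_k(z)=G_k(a)+O(t).$$
Lemma 4 therefore applies, and
$$\nu=(1-\beta)\nu_0+O(t^2),\qquad\nu_0:=G_k(a)^{-1}(h-h_0).$$

Define $\omega>0$ by $\omega^2=\nu_0^\top G_k(a)\nu_0=\nu_0\cdot(h-h_0)$. Then $\omega\gtrsim t$. Since $\chi_k^2\le\chi_k$,
$$\|T_ha-z\|_N\le(1-\beta)\omega+O(t^2).$$
Now expand $\nu_0\cdot\phi$ about the points $a_i$ along an optimal coupling for $\Delta$. The Cauchy–Schwarz inequality and (13) give
$$\omega^2\le\big(\nu_0^\top G_\infty(a)\nu_0\big)^{1/2}\Delta+O(t^3)\le(1+\varepsilon/2)\,\omega\Delta+O(t^3).$$
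Thus $\omega\le(1+\varepsilon/2)\Delta+O(t^2)$, and
$$\|T_ha-a\|_N\le(1+\varepsilon/2)\Delta+O(t^2)\le(1+\varepsilon)\Delta .$$

These two cases prove (a) and (d). Both factors of $T_h$ map $B$ into $B$.

*Derivatives.* Now fix $t_0$, so that $1/t_0$ and $1/\eta$ are $O(1)$. The uniqueness in Lemma 4 and the implicit function theorem show that $\nu(h)$ is smooth. Derivatives of $b$ and $\nabla F$ are joint cumulants of $y$ and $\phi(y)$, multiplied by powers of $1/\eta$. The equations defining $\lambda(h)$ and $\nu(h)$ have inverse Jacobians of norm $O(1)$, by Lemmas 3 and 4. Repeated differentiation gives the stated bounds. These include (b) and the upper bound in (c).

*Separation.* By Lemma 3, $\partial_xZ_h$ is symmetric and $\partial_xZ_h\gtrsim I$. Since $B$ is convex,
$$(Z_hx-Z_hx')\cdot(x-x')\gtrsim|x-x'|^2. \tag{16}$$
The map $\Theta_\nu$ at most halves distances, so the lower bound in (c) follows. ∎

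### D. Formation control far from the target

We return to the formulation of [1]. Positions are written as $p_i=p_c+V\Lambda^{1/2}w_i$, where $p_c$ is the centroid, $V\Lambda V^\top\succ0$ is the covariance, and the whitened cloud $w$ has zero mean and identity covariance. Let $E_\ell$ be the difference between the order-$\ell$ moments of $w$ and those of a whitened reference $w^*$.

**Corollary 6 (Exact exponential decay).** Suppose that, for some $R_0>0$, the configuration $a=w(0)/R_0$ satisfies the hypotheses of Theorem 5 and $h^*=m(w^*/R_0)\in\mathcal M_\sigma$. Prescribe smooth paths $p_c(t)$ and diagonal $\Lambda(t)\succ0$ from their initial values, for example those generated by the centroid and dispersion laws of [1]. For every gain $g>0$, a smooth control realizes these paths and gives, for all $t\ge0$,
$$\dot E_\ell=-gE_\ell\quad(3\le\ell\le K),\qquad|w_i(t)-w_j(t)|\ge L^{-1}|w_i(0)-w_j(0)| .$$

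*Proof.* By convexity, $h(t)=h^*+e^{-gt}(h_0-h^*)$ stays in $\mathcal M_\sigma$. Set $w(t)=R_0T_{h(t)}a$. The moments of orders one and two agree at $h_0$ and $h^*$, so $w(t)$ remains whitened. Each $E_\ell$ is a linear function of $h-h^*$. Define the control by differentiating $p_i=p_c+V\Lambda^{1/2}w_i$, and use (c). ∎

No closeness of $w(0)$ to $w^*$ is required. Coarse-to-fine refinement is also covered: if two targets in $\mathcal M_\sigma$ agree through some order, the segment between them preserves all moments through that order.

**Remark 7 (Nearly shortest safe motion).** If only the final moments matter, the agents may follow the straight lines $(1-\vartheta)a_i+\vartheta T_ha_i$, $0\le\vartheta\le1$. Their root-mean-square path length is then at most $(1+\varepsilon)\Delta(h)$. Clearance is retained as well. By (16), the vector
$$(1-\vartheta)(a_i-a_j)+\vartheta(Z_ha_i-Z_ha_j)$$
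has length $\gtrsim|a_i-a_j|$, and also length at least $\vartheta|Z_ha_i-Z_ha_j|$. The correction changes it by at most half of the latter quantity.

## IV. Distributed Moment Control

### A. Distributed implementation

The lift can be generated by a differential equation whose coefficients are swarm averages. Let $\theta=(h,\lambda,\nu)$, and let $\Psi(\theta,x)$ be the expression for $T_h(x)$ in (14), with $\lambda$ and $\nu$ treated as free variables. Set
$$\Phi(\theta,x)=\big(\langle\phi\rangle_{\lambda,x}-h,\ \ \phi(\Psi(\theta,x))-h\big).$$
By (10) and (a), $\mathbb E_N[\Phi(\theta,a)]$ is constant along the lift.

Split the matrix $X=\mathbb E_N[\partial_\theta\Phi(\theta,a)]$ as $[X_h,\ X_*]$, where $X_*$ holds the derivatives in $(\lambda,\nu)$. The matrix $X_*$ is block triangular. By Lemmas 3 and 4, its inverse is $O(1)$ along the lift. Hence
$$\dot\theta=\Gamma(X)\dot h,\qquad\Gamma(X)=\begin{pmatrix}I\\-X_*^{-1}X_h\end{pmatrix},\qquad\theta(0)=(h_0,0,0). \tag{17}$$

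Let the agents communicate over a fixed connected undirected graph with neighbor sets $\mathcal N_i$ and algebraic connectivity $\lambda_2$. Every agent receives $\dot h$. We estimate $X$ by the average-tracking protocol of Chen, Cao, and Ren [18]:
$$\begin{aligned}X_i&=\partial_\theta\Phi(\theta_i,a_i)+\Omega_i,&\qquad\dot\Omega_i&=-\alpha\sum_{j\in\mathcal N_i}\operatorname{sgn}(X_i-X_j),\\ \dot\theta_i&=\Gamma(X_i)\dot h,&u_i&=\partial_\theta\Psi(\theta_i,a_i)\dot\theta_i .\end{aligned} \tag{18}$$
The sign acts entrywise, the $\Omega_i$ start at zero, and solutions are understood in the sense of Filippov. A message contains $6D^2$ scalars, whatever $N$.

### B. Exactness of the closed loop

**Theorem 8 (Distributed exact tracking).** Let the hypotheses of Theorem 5 hold. After a finite start-up period at rest, the agents can reach $\theta_i=(h_0,0,0)$ and $X_i=X$. From this state, let the command start at $h_0$, stay in $\mathcal M_\sigma$, and satisfy $|\dot h|\le\bar v$. If
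$$\alpha\lambda_2>\kappa^C\bar v$$
with $C$ large enough, then every solution of (18) satisfies $p(t)=T_{h(t)}a$ for all $t\ge0$.

*Proof.* Consider one scalar entry $x_i=y_i+o_i$ of the protocol, with input $y_i$ and auxiliary state $o_i$. Let $\bar x$ be the mean of the $x_i$. The edge terms are antisymmetric, so $\sum_io_i=0$ at all times.

A set of $j\le N/2$ vertices has at least $\lambda_2j/2$ boundary edges. Integrating this bound over the level sets on either side of a median gives
$$\sum_{\text{edges}}|x_i-x_j|\ge\frac{\lambda_2}2\sum_i|x_i-\operatorname{median}(x)|\ge\frac{\lambda_2}4\sum_i|x_i-\bar x| .$$
Therefore $W=\frac12\sum_i(x_i-\bar x)^2$ satisfies, almost everywhere,
$$\dot W\le\Big(\max_i|\dot y_i|-\frac{\alpha\lambda_2}4\Big)\sum_i|x_i-\bar x| . \tag{19}$$

For constant inputs, $\dot W\le-\frac14\alpha\lambda_2\sqrt{2W}$, so the exact average is reached in finite time. The agents use this first with inputs $\phi(a_i)$ to obtain $h_0$, and then to obtain $X$.

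Suppose next that all $\theta_i$ and $X_i$ agree with the solution of (17) up to a time $t_1$. Along that solution, $\Gamma(X)$ and $\partial_\theta^2\Phi$ are $O(1)$. By continuity, $|\dot y_i|\lesssim\bar v$ on a short interval after $t_1$, with an exponent independent of $t_1$. By (19) and the gain condition, the $X_i$ remain equal there.

The $\theta_i$ then have equal derivatives and remain equal. Since $\sum_i\Omega_i=0$, the common $X_i$ is the true average, so the common $\theta_i$ solves (17). Agreement thus extends beyond every finite $t_1$. ∎

**Remark 9 (Relative positions).** If $B$ is centered at the initial centroid and the agents share an orientation, absolute positions are unnecessary. With inputs $y_i=p_i(0)$, the protocol uses only the differences $p_i(0)-p_j(0)$, and it ends with $-o_i=p_i(0)-p_c=a_i$.

## V. Swarm Size and the Least-Norm Law

### A. Number of agents

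The depth $\sigma$ determines how the swarm must grow with the order.

**Proposition 10 (Sufficient and necessary sizes).** Let $0<\gamma\le1$.

1. Draw the $a_i$ independently from a density with values in $[\gamma,1/\gamma]$, and let $L=(K/(\gamma\varepsilon))^C$. With probability at least $1-Le^{-N/L}$, Problem 1 has a solution with this $L$, on a set $\mathcal M_\sigma$ that contains the moments of every density bounded below by $\gamma$.
2. Draw the $a_i$ independently from a density bounded above by $1/\gamma$. The same holds with $L=(2/\gamma)^{CK}\varepsilon^{-C}$, on a set $\mathcal M_\sigma$ that contains the moments of every density bounded above by $1/\gamma$. If $N\ge L$, this conclusion also holds for every $a\in B^N$ whose pairwise distances are at least $\gamma N^{-1/d}$.
3. For $K\ge4$, any solution of Problem 1 requires $N\ge K^{-C}/\sigma$. If $K$ is a multiple of four and all $a_i$ lie in $\frac12B$, then any motion whose moments follow the segment from $h_0$ to those of the uniform density requires
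$$N\ge\frac{d\,2^{K/2}}{4(d+K)} .$$

*Proof.* 1) For $|c|\le K^{-C}$, the function $1+c\cdot\phi$ is a density with moments $c$. The uniform density therefore has moments of depth at least $K^{-C}$. By convexity, a density bounded below by $\gamma$ has moments of depth at least $2\sigma:=\gamma K^{-C}$.

Take $A=C/\gamma$ and $r=\kappa^{-C}$. Apply Hoeffding's inequality to the $D$ moments and to the counts in a grid of cubes of side $r$. Assumption 1 fails with probability at most $\kappa^C\exp(-N/\kappa^C)$. Otherwise Theorem 5 applies.

2) We use the Remez inequality of Brudnyi and Ganzburg [19]: if $q$ has degree at most $K$ and $\max_B|q|\ge1$, then $\{|q|\le\ell\}$ has relative volume at most $4d\,\ell^{1/K}$ in $B$. Apply it to $q=c\cdot\phi-\min_Bc\cdot\phi$ with $|c|=1$ and $\ell=(\gamma/(8d))^K$. Under a density bounded by $1/\gamma$, the mean of $q$ is at least $\ell/2$. The moments of this density thus have depth at least $2\sigma:=\ell/2$, and we conclude as in 1).

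A configuration with separation $\delta=\gamma N^{-1/d}$ is $((3/\gamma)^d,\delta)$-spread. Smear agent $i$ uniformly over the ball $(1-\delta/2)a_i+(\delta/4)B$. These balls lie in $B$ and have disjoint interiors. The result is a density bounded by $(4/\gamma)^d$, with moments within $K^C\delta$ of $h_0$. The depth bound just proved gives Assumption 1 once $N\ge L$.

3) Every configuration satisfies
$$\mathbb E_N[|p|^{4j}]\le N\big(\mathbb E_N[|p|^{2j}]\big)^2. \tag{20}$$
Mix a point mass at the origin with weight $\vartheta\le1$ of the uniform density. The moments have depth at least $\vartheta K^{-C}$, and realizing them requires $N\ge1/\vartheta$, by (20) with $j=1$. Taking $\vartheta=\sigma K^C$ proves the first claim, which is trivial if this number exceeds one.

For the second claim, let $j=K/4$ and consider the point of the segment at which the uniform density has weight $4^{-j}$. There,
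$$\mathbb E_N[|p|^{2j}]\le2\cdot4^{-j},\qquad\mathbb E_N[|p|^{4j}]\ge\frac{4^{-j}d}{d+K}.$$
Substitution in (20) gives the bound. ∎

For fixed $K$ and $\varepsilon$, part 2) covers every sufficiently large swarm with initial spacing at least $\gamma N^{-1/d}$. By (c), robots of diameter $\gamma N^{-1/d}/L$ then never overlap, and they occupy a fraction of the workspace that does not shrink with $N$.

### B. Drift of the least-norm law

The obvious alternative to (4) chooses, at each instant, the smallest velocity that produces the commanded change:
$$u_i=\nabla\phi(p_i)\,G_\infty(p)^{-1}\dot h. \tag{21}$$
This is the undamped Gauss–Newton law for the raw moments. It admits no clearance bound, even for small commands. The proof uses the bracket method for ensembles of points [20].

**Proposition 11 (Loss of clearance).** Let $K\ge3$, let the hypotheses of Theorem 5 hold, and let the $a_i$ be distinct. For every $\delta>0$, there is a closed piecewise smooth command that stays within $\delta$ of $h_0$, along which (21) is well defined and brings two agents within distance $\delta$.

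*Proof.* Move $a_1$ within $B$, avoiding the other points, until it is within $\delta/2$ of $a_2$. This changes $m$ and $G_k$ by $O(1/N)$, and $1/N\le Ar^d$. Correct the moments continuously with Lemma 4. We obtain a path from $a$ to a configuration $p'$ with $m(p')=h_0$ and $|p_1'-p_2'|<\delta$. The path lies in the open set $\mathcal U\subset(\mathbb R^d)^N$ of configurations with distinct points, $G_\infty\succ0$, and $|m-h_0|<\delta$.

Consider the Lie algebra generated by the gradient fields of polynomials of degree at most three. It contains $\partial_1$, $x_1\partial_1$, $x_1\partial_2+x_2\partial_1$, and $x_1^2\partial_1$. The identities
$$[x_1\partial_1,\ x_1\partial_2+x_2\partial_1]=x_1\partial_2-x_2\partial_1,$$
$$[x_2\partial_1,\ x_1^2\partial_1]=2x_1x_2\partial_1,\qquad[x_2^j\partial_1,\ x_1x_2\partial_1]=x_2^{j+1}\partial_1$$
show that it contains every $x_2^j\partial_1$. By rotation invariance, it contains $q(v\cdot x)\,v'$ for every univariate polynomial $q$ and all orthonormal $v,v'$.

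At a configuration of distinct points, the numbers $v\cdot p_i$ are distinct for generic $v$. By interpolation, these fields move any one agent in any direction orthogonal to $v$ while fixing the others. Two independent choices of $v$ give the whole tangent space.

The Chow–Rashevskii theorem now joins $a$ to $p'$ inside $\mathcal U$ by a piecewise smooth path of the form $\dot p_i=\nabla\phi(p_i)c(t)$. Its moments form a closed command with $\dot h=G_\infty(p)c$, so this path solves (21). ∎

Under (4), by contrast, every closed command returns each agent to its starting point.

## VI. Conclusion

For large unclustered swarms in a ball, moments of any order can be commanded much as the centroid and covariance are. Every path of a given depth is executed exactly, with speed and distortion bounds independent of the number of agents and with nearly minimal net displacement. In fixed dimension the bounds are polynomial in the order and the inverse depth, and the swarm size must indeed grow with the inverse depth.

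The results have clear limits. The exponents have not been optimized, and the sufficient sizes far exceed those of current experiments. The controller remembers the initial positions, and we make no claim about global convergence of the memoryless laws of [1] and [6]. The distributed realization assumes continuous, exact communication. Sampled communication, nonconvex workspaces, and sharp exponents remain open.
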